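\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\init}{in}

\title[Short Proofs for Likelihood Ideals]{Short Proofs for the Likelihood Ideals of Toric and Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

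\begin{abstract}
The likelihood ideal of a discrete statistical model consists of the polynomial relations between data and critical points of the likelihood function. Barnhill, Cobb, and Faust expressed this ideal as a saturation for toric models, and gave a quadratic Gr\"obner basis for complete and joint independence models. We prove each result with a single substitution. For toric models, the proof also shows that it is enough to saturate by the sum of the probability coordinates. For independence models, one sorting argument gives the generators, primality, and the Gr\"obner basis together.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an experiment has outcomes $0,\dots,N$ and that outcome $i$ has been observed $u_i$ times. Maximum likelihood estimation selects, from a model $\cM$, a distribution $p$ maximizing
\[
\ell_u(p)=\frac{p_0^{u_0}\cdots p_N^{u_N}}{p_+^{\,u_+}},
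\qquad\text{where } p_+=\sum_i p_i \text{ and } u_+=\sum_i u_i .
\]
When $\cM$ is a complex projective variety, the pairs $(p,u)$ with $p$ critical for $\ell_u$ on $\cM$ sweep out the \textit{likelihood correspondence} \cite{Huh13,HS14}. Its vanishing ideal is the \textit{likelihood ideal}. General methods for computing likelihood equations appear in \cite{HKS05,KKMSW24}, and determinantal formulas for generic parametrized models in \cite{KSSW25}.

Barnhill, Cobb, and Faust \cite{BCF23} obtained two main theorems on this ideal. The first describes it, for every toric model, as a saturation by $p_0\cdots p_Np_+$. Their proof uses Birch's theorem, the irreducibility of the correspondence, and a reducedness argument. The second says that, for a complete independence model, certain $2\times2$ minors generate the ideal and form a lexicographic Gr\"obner basis. That proof has three stages. The Gr\"obner basis is assembled from results on determinantal ideals \cite{Stu90,Con96}. The dimension is then computed from the ideal of the Segre variety \cite{Ha02} and a count of vertex covers, and is compared with the dimension found by Huh \cite{Huh13}. Finally, primality is derived from a vector bundle structure.

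This paper proves both theorems without any of these ingredients. For toric models (Theorem~\ref{thm:toric}), we substitute for $u$ a data vector for which $p$ is critical. This also shows that saturating by $p_+$ alone suffices, which was observed in computations and left unproved in \cite[Example 4.1]{BCF23} and \cite[Remark 2.1]{BCF24}. For independence models (Theorem~\ref{thm:indep} and Corollary~\ref{cor:joint}), we substitute for $p$ the product of the marginals of $u$. A standard monomial can be read back from the initial monomial of its image, and this one fact replaces all three stages above. It also repairs the last of them, since the fibers over the model need not have constant dimension (Example~\ref{ex:fibers}).

The techniques have well-known precedents. The likelihood equations of a toric model go back to Birch \cite{Bir63}; for complex critical points see \cite[Proposition 3.5]{HS14}. Studying a substitution through initial monomials is the idea of Sagbi bases \cite{CHV96}, and recognizing standard monomials by sorting is in the spirit of \cite[Chapter 14]{Stu96}. The image of our second substitution is the Rees algebra of a product of ideals of linear forms. Such algebras and their polymatroidal relatives are studied in \cite{HHV05,Con07,BC16}. The sharper saturation parallels \cite[Proposition 2.9]{KKMSW24}, where one saturates by any element whose inversion makes the likelihood module free. Our proofs use no result from these works. They need only basic facts about tori, recalled in \S\ref{sec:toric}, and the division algorithm.

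\subsection*{Outline} We fix notation and derive the likelihood equations in \S\ref{sec:background}. The proofs occupy \S\ref{sec:main}. The examples in \S\ref{sec:examples} illustrate them and are not needed for them.

\section{Background and Notation}\label{sec:background}

\subsection{Likelihood Geometry}
Let $\cM\subseteq\PP^N_p$ be an irreducible variety with smooth locus $\cM_{\mathrm{reg}}$. Put $h=p_0\cdots p_Np_+$ and $\cH=V(h)$. We write $I_2(M)$ for the ideal generated by the $2\times2$ minors of a matrix $M$.

\begin{defn}
The \textit{likelihood correspondence} $\cL_\cM\subseteq\PP^N_p\times\PP^N_u$ is the Zariski closure of
\[
\{(p,u)\in(\cM_{\mathrm{reg}}\setminus\cH)\times\PP^N_u \;:\; \dlog \ell_u|_\cM(p)=0\}.
\]
The \textit{likelihood ideal} $L\subseteq\CC[p,u]$ is its bihomogeneous vanishing ideal.
\end{defn}

\subsection{Toric Models and Their Likelihood Equations}\label{sec:toric}
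Let $A$ be an $m\times(N+1)$ integer matrix with columns $A_0,\dots,A_N$, and assume that
\[
\lambda A=(1,\dots,1)
\]
for some rational row vector $\lambda$. This is exactly the condition that the toric ideal $I_A$ be homogeneous, and it holds when the columns have a common nonzero sum. Fix $c\in\RR_{>0}^{N+1}$ and set
\[
T=\{(c_0\theta^{A_0},\dots,c_N\theta^{A_N}) : \theta\in(\CC^*)^m\},
\qquad U=\{p\in T: p_+\neq0\}.
\]
Both sets are stable under nonzero scalars. The \textit{toric model} $\cM$ is the projective variety whose affine cone is the closure of $T$. For $c=(1,\dots,1)$ its ideal $I_\cM$ is $I_A$.

The image of a homomorphism of complex tori is a closed subtorus \cite[\S1.1]{CLS11}, and the homomorphism is a submersion onto its image. Thus $T$ is smooth, irreducible, and closed in $(\CC^*)^{N+1}$, and $U$ is the set of vectors representing points of $\cM_{\mathrm{reg}}\setminus\cH$. Since $U$ is open in $T$ and contains $c$, its vanishing ideal is $I_\cM$.

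\begin{lemma}[Birch's equations]\label{lem:birch}
The likelihood ideal of a toric model is the vanishing ideal of
\[
Z=\{(p,u)\in U\times\CC^{N+1} : p_+Au=u_+Ap\}.
\]
\end{lemma}
\begin{proof}
The parametrization of $T$ is a submersion, so we may test for critical points by differentiating in $\theta$. With $p_i=c_i\theta^{A_i}$ we have
\[
\theta_j\frac{\partial}{\partial\theta_j}\log\ell_u=(Au)_j-\frac{u_+}{p_+}(Ap)_j .
\]
Hence the points of $Z$ with $u\neq0$ are exactly the representatives of the critical pairs. The remaining points $(p,0)$ are limits of the points $(p,\varepsilon p)\in Z$, so they do not change the ideal.
\end{proof}

\subsection{Contingency Tables and Independence Models}\label{sec:tables}
For random variables $X_1,\dots,X_n$ with $X_k$ taking values in $[d_k]=\{1,\dots,d_k\}$, the coordinates $p_a$ and $u_a$ are indexed by words $a=a_1\cdots a_n$ with letters $a_k\in[d_k]$. We write $a\prec b$ if $a$ precedes $b$ in dictionary order. The $k$-th \textit{marginal} of $u$ is the vector $u^{(k)}$ with entries
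\[
u^{(k)}_j=\sum_{a\,:\,a_k=j}u_a,\qquad j\in[d_k],
\]
and $p^{(k)}$ is defined in the same way. The \textit{complete independence model} is the toric model with $c=(1,\dots,1)$ for which $Au$ lists all the marginals. Thus $T$ consists of the tensors $x^{(1)}\otimes\cdots\otimes x^{(n)}$ with no zero entry.

The \textit{flattening} $P_k$ is the matrix having $p_a$ in row $a_k$ and in the column labeled by $a$ with its $k$-th letter deleted. Columns are listed in dictionary order, and their sum is $p^{(k)}$. Appending one more column gives
\[
M_k=\begin{pmatrix}P_k & u^{(k)}\end{pmatrix}.
\]

More generally, partition $[n]$ into blocks, and let $a_B$ be the subword of $a$ in the positions of a block $B$. The \textit{joint independence model} is the toric model $p_a=\prod_B x^{(B)}_{a_B}$. The matrix $M_B$ has $p_a$ in row $a_B$ and column $a_{[n]\setminus B}$, both in dictionary order, followed by the column of marginals $u^{(B)}_j=\sum_{a_B=j}u_a$.

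\section{Computing the Likelihood Ideal}\label{sec:main}

We treat toric models first and independence models second. Both proofs start from Lemma~\ref{lem:birch}, and neither depends on the other. The first equality below, for $I_\cM=I_A$, is \cite[Theorem 3.1]{BCF23}.

\begin{theorem}\label{thm:toric}
Let $\cM$ be a toric model with matrix $A$, as in \S\ref{sec:toric}. Let $M$ be the matrix with columns $u$ and $p$, and put $J=I_\cM+I_2(AM)\subseteq\CC[p,u]$. Then the likelihood ideal of $\cM$ is
\[
L=J:\langle p_0\cdots p_Np_+\rangle^\infty=J:\langle p_+\rangle^\infty .
\]
\end{theorem}
\begin{proof}
The ideal $J$ vanishes on $Z$ and $h$ has no zero there, so $J:p_+^\infty\subseteq J:h^\infty\subseteq L$.

For the reverse inclusion, choose a constant matrix $C$ with $ACA=A$ and set
\[
v=p_+u-C(p_+Au-u_+Ap).
\]
The row $(u_+,p_+)=\lambda AM$ is a combination of the rows of $AM$, so $v\equiv p_+u$ modulo $I_2(AM)$. Moreover $Av=u_+Ap$, and multiplying by $\lambda$ gives $v_+=u_+p_+$. Hence $(p,v)\in Z$ for every $p\in U$ and every $u$.

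Now let $f\in L$ be homogeneous of degree $e$ in $u$. The polynomial $f(p,v)$ vanishes on $U\times\CC^{N+1}$, so its coefficients as a polynomial in $u$ lie in $I_\cM$. Therefore
\[
p_+^e\,f(p,u)=f(p,p_+u)\equiv f(p,v)\equiv0 \pmod J. \qedhere
\]
\end{proof}

For contingency tables, let $<$ be the lexicographic term order on $\CC[p,u]$ in which every $p$ variable exceeds every $u$ variable, and in which $p_a>p_b$ and $u_a>u_b$ whenever $a\prec b$. The next statement is \cite[Theorem 3.2]{BCF23}.

\begin{theorem}\label{thm:indep}
The likelihood ideal of the complete independence model is prime and equals $I=\sum_{k=1}^n I_2(M_k)$. The $2\times2$ minors of $M_1,\dots,M_n$ form a Gr\"obner basis of it with respect to $<$.
\end{theorem}

\begin{example}
For $2\times3$ tables, with $+$ denoting a sum over an index,
\[
M_1=\begin{pmatrix}p_{11}&p_{12}&p_{13}&u_{1+}\\ p_{21}&p_{22}&p_{23}&u_{2+}\end{pmatrix},
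\qquad
M_2=\begin{pmatrix}p_{11}&p_{21}&u_{+1}\\ p_{12}&p_{22}&u_{+2}\\ p_{13}&p_{23}&u_{+3}\end{pmatrix}.
\]
The minor $p_{21}u_{+3}-p_{23}u_{+1}$ has initial monomial $p_{21}u_{13}$.
\end{example}

Call a monomial \textit{standard} if it is not divisible by the initial monomial of any $2\times2$ minor of any $M_k$. Our substitution is the $\CC$-algebra homomorphism
\[
\varphi\colon\CC[p,u]\longrightarrow\CC[t,u],\qquad
p_a\longmapsto t\,u^{(1)}_{a_1}\cdots u^{(n)}_{a_n},\qquad u_a\longmapsto u_a .
\]
We order $\CC[t,u]$ lexicographically, with $t$ largest and the $u$ variables as before.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
We first check that $I\subseteq L\subseteq\ker\varphi$. Let $(p,u)\in Z$ with $p=x^{(1)}\otimes\cdots\otimes x^{(n)}$. Every column of $P_k$ is a multiple of $x^{(k)}$, and hence so is $u^{(k)}=(u_+/p_+)p^{(k)}$. Thus $M_k$ has rank one, and $I\subseteq L$. Next, for positive real $t$ and $u$, the tensor $p=t\,u^{(1)}\otimes\cdots\otimes u^{(n)}$ satisfies $p^{(k)}=tu_+^{n-1}u^{(k)}$ and $p_+=tu_+^n$, so $(p,u)\in Z$. If $f\in L$, then $\varphi(f)$ therefore vanishes on the positive orthant, and so is zero.

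Now divide any $f\in\ker\varphi$ by the minors. The remainder lies in $\ker\varphi$ and is a linear combination of standard monomials. By Lemma~\ref{lem:decode} below, the images of the standard monomials have distinct initial monomials, so they are linearly independent. The remainder is therefore zero. Thus the minors are a Gr\"obner basis of $\ker\varphi$, and $I=L=\ker\varphi$. This ideal is prime because $\CC[t,u]$ is a domain.
\end{proof}

\begin{lemma}\label{lem:decode}
A standard monomial $w$ is determined by the initial monomial $\init\varphi(w)$.
\end{lemma}
\begin{proof}
Put $z_{k,j}=\init u^{(k)}_j=u_{1\cdots1j1\cdots1}$, with $j$ in position $k$. Every $z_{k,1}$ equals $u_{1\cdots1}$, and there are no other coincidences among these variables. In a $2\times2$ submatrix of $M_k$, the upper left entry exceeds every variable in the other three entries. The initial monomial of the minor thus comes from the main diagonal. Since $w$ is standard, the following hold for each $k$.
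\begin{enumerate}
\item[(a)] If $p_az_{k,j}$ divides $w$, then $a_k\geq j$.
\item[(b)] If $p_ap_b$ divides $w$ and $p_a$ is strictly to the left of $p_b$ in $M_k$, then $a_k\geq b_k$.
\end{enumerate}

Write $w=p_{a^1}\cdots p_{a^e}\,\mu$, where $a^1\preceq\cdots\preceq a^e$ and $\mu$ is a monomial in $u$. Then
\begin{equation}\label{eq:initial}
\init\varphi(w)=t^e\mu\prod_{k=1}^n\prod_{r=1}^e z_{k,a^r_k}.
\end{equation}
This determines $e$. It suffices to recover the words $a^r$, since \eqref{eq:initial} then gives $\mu$. Suppose that the first $k-1$ letters of each word are known. We recover the $k$-th letters $a^1_k,\dots,a^e_k$.

\textit{Their values.} Form a list with $e$ ones and with each $j\geq2$ repeated as often as $z_{k,j}$ occurs in \eqref{eq:initial}. The list contains $a^1_k,\dots,a^e_k$, counted with multiplicity. Each remaining member is a one or comes from a factor $z_{k,j}$ of $\mu$, so by (a) it is at most every $a^r_k$. Hence the $k$-th letters are the $e$ largest members of the list.

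\textit{Their positions.} Let $r<s$. If $a^r$ and $a^s$ have the same first $k-1$ letters, then $a^r_k\leq a^s_k$ because the words are sorted. Otherwise $p_{a^r}$ is strictly to the left of $p_{a^s}$ in $M_k$, and (b) gives $a^r_k\geq a^s_k$. Only one arrangement obeys these rules: group the words by their first $k-1$ letters, give the largest values to the first group, the next largest to the second group, and so on, and put the values in weakly increasing order within each group.
\end{proof}

We conclude with \cite[Corollary 3.5]{BCF23}. The term order need not be adapted to the partition.

\begin{corollary}\label{cor:joint}
The likelihood ideal of a joint independence model is prime, and the $2\times2$ minors of the matrices $M_B$ form a Gr\"obner basis of it with respect to $<$.
\end{corollary}
\begin{proof}
Regard each block as one random variable. If the blocks are intervals, the statement is then Theorem~\ref{thm:indep}. In general only the term order differs, so it is enough to check Lemma~\ref{lem:decode} for the map $p_a\mapsto t\prod_B u^{(B)}_{a_B}$.

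Upper left entries are still largest, so (a) and (b) hold with $B$ in place of $k$ and with subwords compared in dictionary order. The argument for the values then recovers the multiset $\{a^1_B,\dots,a^e_B\}$ for every block $B$. Suppose that the first $k-1$ letters of each word are known, and let $k\in B$. Consider the words with prescribed letters in the positions $B\cap[k-1]$. The multiset for $B$ determines the multiset of their $k$-th letters. If two of them, $a^r$ and $a^s$ with $r<s$, differ before position $k$, then they first differ outside $B$. So (b) gives $a^r_B\succeq a^s_B$, and hence $a^r_k\geq a^s_k$. If they do not differ there, then $a^r_k\leq a^s_k$. As before, these rules determine the positions.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples illustrate the two proofs. The last two concern steps of the earlier argument that Lemma~\ref{lem:decode} replaces.

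\begin{example}
The Hardy--Weinberg curve has $A=\left(\begin{smallmatrix}0&1&2\\2&1&0\end{smallmatrix}\right)$ and $c=(1,2,1)$. Here $J$ is generated by
\[
q=4p_0p_2-p_1^2\quad\text{and}\quad g=(u_1+2u_2)(2p_0+p_1)-(2u_0+u_1)(p_1+2p_2).
\]
The likelihood ideal contains $f=2p_2(2u_0+u_1)-p_1(u_1+2u_2)$. As $f$ is linear in $u$, the proof of Theorem~\ref{thm:toric} shows that $p_+f\in J$. Indeed, $2p_+f=2u_+q-(p_1+2p_2)g$.
\end{example}

\begin{example}
For $2\times3\times3$ tables, suppose that $w$ is standard and
\[
\init\varphi(w)=t^3\,u_{111}^2\,u_{211}\,u_{121}^3\,u_{131}\,u_{112}^2\,u_{113}.
\]
Then $e=3$, and the first, second, and third letters have values $\{2,1,1\}$, $\{3,2,2\}$, and $\{3,2,2\}$. Placing them in turn builds the words
\[
(1,\,1,\,2)\longrightarrow(12,\,13,\,22)\longrightarrow(123,\,132,\,222).
\]
The factor left over in \eqref{eq:initial} is $u_{121}$, so $w=p_{123}p_{132}p_{222}u_{121}$.
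\end{example}

\begin{example}
The dictionary order matters. For $3\times3\times3$ tables, order the words by increasing sum of letters, breaking ties in dictionary order. Reorder the $p$ variables and the columns of each $P_k$ accordingly. The resulting lexicographic term order still selects the main diagonal of every $2\times2$ minor. But the two words on such a diagonal of $P_k$ have different sums, so both terms of
\[
p_{123}p_{231}p_{312}-p_{132}p_{213}p_{321}\in\ker\varphi
\]
are standard for the new order. Thus the minors are no longer a Gr\"obner basis, although the order is diagonal on each reordered matrix.
\end{example}

\begin{example}\label{ex:fibers}
Consider the projection $V(I)\to\cM$ for $2\times2$ tables. Over $p=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ the fiber is the line $u_{2+}=u_{+2}=0$ in $\PP^3_u$. Over $p=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ every nonzero minor of $M_1$ or $M_2$ equals $\pm u_{++}$, so the fiber is a plane. The projection is therefore not a bundle over all of $\cM$. The primality argument in \cite{BCF23} uses the transitive group action on $\cM$ to reduce to the first of these fibers, and that step does not hold as written. By Theorem~\ref{thm:indep}, its conclusion is correct.
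\end{example}

\end{document}
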